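# Selection by Lottery: An Initialization Threshold for Jointly Trained Sparse Neural Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse neural additive model (SNAM) of Xu et al. (2022) fits one sub-network per feature and selects features through a Group LASSO penalty on whole sub-networks. Its selection theory concerns minimizers with frozen hidden layers. We study what is selected when all layers are trained. We consider squared loss, $n$ samples, $p$ independent uniform features, and ReLU sub-networks of depth $L\ge2$, initialized with uniform hidden layers and a zero output layer.

Once $p/n$ exceeds a polynomial in the width, selection is a lottery. Under gradient flow or small-step proximal gradient descent, for every response of bounded empirical variance and every penalty schedule, all but a small fraction of the sub-networks are removed at times set by their initial norms. A constant penalty therefore loses a fixed set of true features with high probability.

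For gradient flow on a fixed architecture with biases only in the first layer, and a fixed sparse truth, we locate the transition. At initialization scale $\alpha\le1$ it occurs at $\alpha^Lp\asymp n$. Below it, under a logarithmic growth condition and outside an event exponentially small in the width, a suitable penalty removes every null feature, keeps some true feature forever, and keeps all true features over an explicit time horizon. In the same setting, when $p\gg n^{2+1/(2L-2)}$, no constant penalty lets both the limit of training and a global minimizer recover the support.

## 1 Introduction

An interpretable model is useful only if the features it reports are those that drive the response. Additive models make this report easy to read, because each feature enters through its own univariate effect. The neural additive model (NAM; Agarwal et al., 2021) represents each effect by a small network. The sparse NAM of Xu et al. (2022) adds feature selection through the objective

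$$\mathcal L(\Theta)+\lambda\sum_{j=1}^p\|\Theta_j\|,\tag{1}$$

where $\mathcal L$ is the training loss and $\Theta_j$ collects all parameters of the $j$-th sub-network. Feature $j$ is selected when $\Theta_j\ne0$.

Xu et al. analyze support recovery in the random feature (RF) regime, where the hidden layers are frozen and (1) is convex. Their experiments train every layer, and they propose the theory of such joint training as a future direction. Three questions arise. Does joint training select the true features? Does it tolerate $p\gg n$, as the LASSO does? Does it select what the minimizer of (1) selects?

We show that the answers depend on the initialization scale $\alpha$, which does not appear in (1). Throughout, we use squared loss, features with uniform marginals, and ReLU sub-networks with $L\ge2$ layers. Hidden layers are initialized uniformly at random, and output layers start at zero unless stated otherwise. Our main results hold with high probability and are the following.

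1. **Selection by lottery.** Let $\alpha=1$, let the features be independent or block independent, and let the number of independent features exceed $n$ by a factor polynomial in the width. Under gradient flow or small-step proximal gradient descent, a response of bounded variance has almost no influence on when most features are removed. This holds for every depth and penalty schedule (Theorem 4.2).
2. **Support recovery by joint training.** Fix a sparse truth and a homogeneous architecture, meaning one with biases only in its first layer. Suppose the features are independent, $\alpha\le1$, $\alpha^Lp\ll n$, and a logarithmic growth condition holds. Outside an initialization event that is exponentially small in the width, gradient flow with a suitable penalty removes all null features by an explicit time and keeps a true feature forever. The support at that time is exact if there is one true feature, if $L=2$, or if $\alpha$ is not too small (Theorem 4.6).
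3. **A threshold.** In the setting of item 2, if instead $\alpha^Lp\gg n$, every constant penalty loses all true features (Corollary 5.1). At every initialization scale, keeping one requires $\lambda\lesssim(n/p)^{1-1/L}$ when $p\gg n$ (Corollary 4.4).
4. **Training differs from minimization.** In the same setting, global minimizers recover the support for a small fixed $\lambda$ whenever $\log p=o(n)$. For $p\gg n^{2+1/(2L-2)}$, the penalties that work for minimizers are disjoint from those that work for training (Theorem 5.2).

The first result needs no model for the response. For the others we take

$$y=\sum_{j\in S}f_j(X_j)+\epsilon,\tag{2}$$

where $X_j\in[0,1]^n$ is the $j$-th column of the design. Features outside $S$ are called null, and we set $f_j=0$ for them.

## 2 Selection Guarantees in a Nutshell

Sparse additive models were first fitted by convex programs (Ravikumar et al., 2009), for which the optimizer and the minimizer can be identified. Most neural guarantees also concern minimizers. Dinh and Ho (2020) prove selection consistency of an adaptive Group LASSO for analytic networks of fixed size. Recent selection results include Li et al. (2026) and Tan et al. (2026). Bhattacharya et al. (2023) and Park et al. (2026) obtain near-minimax rates for least squares over additive and interaction networks, and the former leave the behavior of gradient descent open.

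A second line of work follows the iterates in linear models with factorized coefficients. Small initialization gives sparse or group-sparse recovery (Vaškevičius et al., 2019; Li et al., 2023), and large initialization gives a kernel method (Woodworth et al., 2020). These are the closest precedents for our threshold, but they concern unpenalized training. Kolb et al. (2025) stress the importance of initialization when a factorization is penalized.

| Work | Nonlinear effects | Hidden layers trained | Allows $p\gg n$ | Object analyzed |
|---|---|---|---|---|
| Xu et al. (2022), support recovery | Yes | No | No | Minimizer |
| Dinh and Ho (2020) | Yes | Yes | No | Minimizer |
| Bhattacharya et al. (2023) | Yes | Yes | Yes | Minimizer |
| Vaškevičius et al. (2019); Li et al. (2023) | No | Yes | Yes | Iterates |
| This paper | Yes | Yes | Yes | Iterates |

*Table 1: Guarantees for sparse models with trainable parameters.*

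Our proofs borrow several ideas. Overparameterized networks can fit data while barely moving (Chizat et al., 2019), and under weight decay this can persist while the weights shrink along a ray (Lewkowycz and Gur-Ari, 2020; Lyu et al., 2024). Many weak directions can absorb a residual, as in benign overfitting (Bartlett et al., 2020). For small initialization we use the near-monotonicity of a normalized correlation, following Lyu and Li (2020) and Kumar and Haupt (2024). The word "lottery" is taken from Frankle and Carbin (2019). To our knowledge, the removal of features in order of initial norm and the resulting threshold are new.

## 3 Jointly Trained SNAM: Model and Optimization

### 3.1 Model and Initialization

Each sub-network has $L\ge2$ layers of width at most $m$, where $m\ge2$:

$$h(x;\Theta_j)=\theta_j^\top g(x;w_j),\qquad g=g^{L-1},\qquad g^\ell=(W_\ell g^{\ell-1}+v_\ell)_+,\qquad g^0=x.$$

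Here $\Theta_j=(w_j,\theta_j)$, and $w_j$ collects the hidden weights and biases. The architecture is *homogeneous* if the biases $v_\ell$ are absent for $\ell\ge2$. In that case $h(x;c\Theta_j)=c^Lh(x;\Theta_j)$ for $c\ge0$. Every two-layer network is homogeneous.

Let $\langle\cdot,\cdot\rangle$ be the empirical covariance on $\mathbb R^n$, normalized by $1/n$, and put $\|b\|_n^2=\langle b,b\rangle$. Euclidean products and norms are written $u\cdot v$ and $\|u\|$. We keep the global intercept at its optimal value, so that

$$\mathcal L(\Theta)=\tfrac12\|r\|_n^2,\qquad r=y-\sum_jh(X_j;\Theta_j).$$

Training starts at $\Theta_j(0)=\alpha\omega_j$, where the $\omega_j$ are i.i.d. and independent of the design and noise. Their entries are independent. Those of hidden layer $\ell$ are uniform on $[-a_\ell,a_\ell]$ with $1/m\le a_\ell\le m$, and the output layer is zero. The common fan-in scaling of hidden layers is covered by $\alpha=1$. We write $\bar Q$ for the largest possible value of $\|\omega_j\|$.

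### 3.2 Optimizers

Proximal gradient descent (ProxGD) with steps $\eta_t$ and penalties $\lambda_t\ge0$ is

$$\Theta_j(t+1)=\operatorname{Prox}_{\eta_t\lambda_t}\big(\Theta_j(t)-\eta_t\nabla_j\mathcal L\big),\qquad \operatorname{Prox}_a(v)=\big(1-a/\|v\|\big)_+v.$$

The gradient is computed by backpropagation, with any value in $[0,1]$ for the ReLU derivative at zero.

For the continuous dynamics, let $\partial_j[b]$ be the Clarke subdifferential of $\Theta_j\mapsto\langle b,h(X_j;\Theta_j)\rangle$ with $b$ held fixed. A *gradient flow* is a locally absolutely continuous curve on $[0,\infty)$ such that, almost everywhere,

$$\dot\Theta_j=u_j-\lambda(t)d_j,\qquad u_j\in\partial_j[r],\qquad d_j\in\partial\|\cdot\|(\Theta_j).\tag{3}$$

The schedule $\lambda(t)\ge0$ is measurable and locally bounded. By the chain and sum rules of Clarke (1983), (3) includes the subgradient flow of (1). Our statements apply to every solution.

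The selected set is $\hat S(t)=\{j:\Theta_j(t)\ne0\}$. The accumulated penalty is $\Lambda(t)=\sum_{k<t}\eta_k\lambda_k$ for ProxGD and $\Lambda(t)=\int_0^t\lambda$ for the flow.

Joint training differs from the RF regime in one basic way. The gradient of a sub-network vanishes at $\Theta_j=0$, so a removed feature never returns. The descent argument of Xu et al. (2022, Section 3.4) concerns stationarity, and it does not determine which features are removed on the way.

## 4 Non-Asymptotic Analysis of Joint Training

### 4.1 Selection by Lottery

Without data, and with $\alpha=1$, feature $j$ would be removed exactly when $\Lambda$ reaches $\|\omega_j\|$. We show that in high dimensions the data barely change this time.

Fix $\delta\in(0,1/2]$ and define $Q$ by $\mathbb P(\|\omega_j\|>Q)=\delta$. Let $A=(m/\delta)^{C_L}$, where $C_L$ is a sufficiently large constant depending only on $L$.

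**Assumption 4.1 (Many features).** The rows of the design are i.i.d. with uniform marginals on $[0,1]$. The features can be partitioned into $K$ classes, each consisting of at least $An$ mutually independent features.

Independent features correspond to $K=1$. The assumption also covers $p/K\ge An$ independent blocks of size $K$, with arbitrary dependence inside each block.

**Theorem 4.2 (Lottery).** *Let Assumption 4.1 hold and let $\alpha=1$. With probability at least $1-2Ke^{-n}$ over the design and the initialization, the following holds simultaneously for all penalty schedules and all $y\in\mathbb R^n$ with*

$$\nu:=A\,\|y\|_n\,\frac np\le\frac1A.$$

*Under gradient flow, or under ProxGD with $\eta_t\le n/(Ap)$, every feature with $\|\omega_j\|\le Q$ satisfies*

$$j\in\hat S(t)\ \text{ if }\ \Lambda(t)<\|\omega_j\|-\nu,\qquad j\notin\hat S(t)\ \text{ if }\ \Lambda(t)\ge\|\omega_j\|+\nu.\tag{4}$$

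Once $\Lambda(t)\ge Q+\nu$, the selected set lies inside $\{j:\|\omega_j\|>Q\}$. This set is drawn before any data are seen, and it meets a given support $S$ with probability at most $|S|\delta$. The conclusion holds even without noise, and for schedules chosen adaptively from the data. The restriction on the step size is of the order required for stability, since the curvature of the loss in the output layers is of order $p/n$.

The mechanism is that the sub-networks collectively fit any residual at a rate of order $p/n$. The time integral of $\|r\|_n$ is therefore of order $n/p$. That integral bounds everything the data can do for a single sub-network, and it is smaller than the random spread of the initial norms. All proofs are in Appendix A.

When $p\gg n^2$, the conclusion extends to random output layers.

**Proposition 4.3.** *Let the architecture be homogeneous, the features independent and uniform, and $\alpha=1$. Draw the output layer of $\omega_j$ uniformly as well, and define $Q$ from this law. There is a constant $C$, depending on the architecture, the initialization law and $\delta$, with the following property. If $\nu:=Cn/\sqrt p\le1/C$, then with probability at least $1-\delta-2e^{-n}$, every gradient flow with $\|y\|_n\le\sqrt p$ satisfies (4) for all $j$ with $\|\omega_j\|\le Q$.*

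We return to zero output layers. For homogeneous networks, rescaling gives necessary conditions at every initialization scale.

**Corollary 4.4.** *Let the architecture be homogeneous, and work on the event of Theorem 4.2. Consider gradient flow with any $y$, any $\alpha>0$ and any constant $\lambda>0$. A feature with $\|\omega_j\|\le Q$ can remain selected forever only if*

$$\alpha^L<A^2\|y\|_n\frac np\qquad\text{and}\qquad\lambda<A^4\|y\|_n\,\alpha^{L-1}.$$

*In particular, this requires $\lambda<A^6\|y\|_n^{2-1/L}(n/p)^{1-1/L}$.*

### 4.2 Support Recovery Below the Threshold

We next show that both conditions in Corollary 4.4 have the right order.

**Assumption 4.5 (Fixed sparse truth).** The entries of the design are i.i.d. uniform on $[0,1]$. Model (2) holds with a fixed nonempty $S$ and fixed non-constant Lipschitz effects $f_j$, $j\in S$. The noise is i.i.d., centered, sub-Gaussian and independent of the design, with a fixed law of positive variance. The architecture is fixed and homogeneous, and the law of $\omega_j$ is fixed.

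A narrow ReLU network can start with no gradient toward its effect, for instance when all its units are inactive. With $U$ uniform on $[0,1]$, the probability of this is

$$\pi_0=\mathbb P\big(\operatorname{Cov}_U(f_j(U),g(U;\omega_j))=0\ \text{ for some }j\in S\big).$$

We show in Appendix A.4 that $\pi_0<1$ and $\pi_0\le|S|Le^{-cm_{\min}}$. Here $m_{\min}$ is the smallest hidden width, and $c>0$ depends only on the effects.

**Theorem 4.6 (Support recovery).** *Under Assumption 4.5, for each $\delta>0$ there is a constant $C_0$ with the following property. Let $n\ge2$, $\alpha\in(0,1]$ and a constant penalty $\lambda$ satisfy*

$$C_0\Big(\frac{\alpha^Lp+\log(np)}n\Big)^{1/4}\le\frac\lambda{\alpha^{L-1}}\le\frac1{C_0},\qquad\log(np)\log\frac1\alpha\le\frac n{C_0}.\tag{5}$$

*Put $T_0=2\bar Q\alpha/\lambda$ and $T_1=C_0^{-1}(n/\log(np))^{1/L}$. With probability at least $1-\pi_0-\delta$, every gradient flow satisfies:*

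1. *$\hat S(t)\subseteq S$ for all $t\ge T_0$;*
2. *$\hat S(t)\supseteq S$ for all $t\le T_1$;*
3. *$\hat S(t)\cap S\ne\emptyset$ for all $t$.*

Thus $\hat S(t)=S$ whenever $T_0\le t\le T_1$. If $|S|=1$, this holds for every $t\ge T_0$. For $|S|\ge2$ we do not prove that all true features persist beyond $T_1$. The theorem does not require the effects to be representable by the sub-networks, or the flow to reach a minimizer.

## 5 Asymptotic Analysis of Joint Training

In this section Assumption 4.5 holds, $n\to\infty$, and training means gradient flow with a penalty that is constant in time.

### 5.1 The Phase Transition

**Corollary 5.1.** *Let $\alpha=\alpha_n\in(0,1]$.*

*(a) Suppose $\alpha^Lp/n\to\infty$. With probability tending to one, for every $\lambda>0$, all true features are eventually removed. From then on, the population error of the network is at least that of the best constant predictor.*

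*(b) Suppose $\alpha^Lp/n\to0$ and $\log(np)\log(e/\alpha)=o(n)$. There are penalties $\lambda_n$ such that, with probability at least $1-\pi_0-o(1)$, we have $\emptyset\ne\hat S(t)\subseteq S$ for all $t\ge T_0$. If also $|S|=1$ or $\alpha^{-L(L-2)}\log(np)=o(n)$, they can be chosen so that $\hat S(T_0)=S$ on this event.*

At $\alpha=1$, exact recovery thus gives way to complete failure as $p$ passes from $o(n)$ to $p\gg n$, at every depth. A smaller initialization restores exact recovery at time $T_0$ in the following ranges:

- $\log p=o(\sqrt n)$ when $L=2$ or $|S|=1$;
- $p\log p=o(n^2)$ when $L=3$.

### 5.2 Training Versus Minimization

The failure in Corollary 5.1(a) is caused by the optimizer, since the objective itself tolerates far larger $p$.

**Theorem 5.2.** *There is a constant $c>0$ such that each of the following holds with probability tending to one.*

*(a) If $\log p=o(n)$ and $\lambda\in(0,c]$ is fixed, every global minimizer of (1) has support $S$.*

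*(b) If $p/n\to\infty$, then for all $0<\lambda\le c\,n^{-1+1/(2L)}$, every global minimizer contains a null feature.*

*(c) If $p/n^{2+1/(2L-2)}\to\infty$, there is no pair $\lambda,\alpha>0$ for which gradient flow keeps a true feature forever and some global minimizer has support $S$.*

In the range of part (c), training can converge to a network with the correct support only if that network is not a global minimizer of (1).

## 6 Discussion

A penalty on whole sub-networks makes removal irreversible, so selection depends on which sub-networks reach zero first. In the setting of Section 5, the data decide this when $\alpha^Lp\ll n$, and the random initialization decides it when $\alpha^Lp\gg n$. For $p\gg n$, the results suggest shrinking the initialization by a factor $(n/p)^{1/L}$ and the penalty by a factor $(n/p)^{1-1/L}$. This is the opposite of the LASSO rule, in which the penalty grows with $p$. The experiments of Xu et al. all have $p\ll n$, outside the range of Theorem 4.2.

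We have not optimized the constants, and we do not treat Adam, minibatches or classification losses. The positive theorem needs independent features, gives no estimation rate, and retains several true features only over a finite horizon. Fully random output layers with $n\ll p\lesssim n^2$ also remain open. Finally, it would be useful to know whether added weight decay, which contracts the differences between the norms, removes the lottery.

## References

- R. Agarwal et al. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- S. Bhattacharya, J. Fan, D. Mukherjee (2023). Deep neural networks for nonparametric interaction models with diverging dimension. arXiv:2302.05851.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
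- F. Clarke (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*
- V. Dinh, L. Ho (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.
- J. Frankle, M. Carbin (2019). The lottery ticket hypothesis. *ICLR*.
- C. Kolb, T. Weber, B. Bischl, D. Rügamer (2025). Deep weight factorization. *ICLR*.
- A. Kumar, J. Haupt (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv preprint.
- A. Lewkowycz, G. Gur-Ari (2020). On the training dynamics of deep networks with $L_2$ regularization. *NeurIPS*.
- J. Li, T. Nguyen, C. Hegde, R. Wong (2023). Implicit regularization for group sparsity. *ICLR*.
- H. Li, T. Wang, S. Zhang, S. Ma (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.
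- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- K. Lyu et al. (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
- S. Park, K. Kim, Y. Kim (2026). SCAN: Neural additive networks for scalable high-order component selection and estimation. arXiv:2611.30452.
- P. Ravikumar, J. Lafferty, H. Liu, L. Wasserman (2009). Sparse additive models. *JRSS B*.
- Z. Tan et al. (2026). Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041.
- A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- T. Vaškevičius, V. Kanade, P. Rebeschini (2019). Implicit regularization for optimal sparse recovery. *NeurIPS*.
- B. Woodworth et al. (2020). Kernel and rich regimes in overparametrized models. *COLT*.
- S. Xu, Z. Bu, P. Chaudhari, I. Barnett (2022). Sparse neural additive model: Interpretable deep learning with feature selection via group sparsity. arXiv:2202.12482.

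## A Proofs of Main Results

### A.1 Preliminaries

We identify vectors in $\mathbb R^n$ with their centered versions. Write $N=p/n$, $R=\|r\|_n$, $h_j=h(X_j;\Theta_j)$, and $f_j$ for $f_j(X_j)$. Let $\theta$ be the concatenation of all output layers. Define the seminorm

$$D_j(b)=\sup_x|\langle b,\mathbf 1\{X_j>x\}\rangle|\le\|b\|_n.$$

For Lipschitz $\psi$ on $[0,1]$, put $\mathrm{TV}(\psi)=\int_0^1|\psi'|$. Writing $\psi$ as a constant plus an integral of indicators gives

$$|\langle b,\psi(X_j)\rangle|\le D_j(b)\,\mathrm{TV}(\psi).\tag{A.1}$$

**Network bounds.** On the ball $\|w\|\le\rho$, the map $g(x;\cdot)$ is $2L(1+\rho)^{L-2}$-Lipschitz. The Jacobian computed by backpropagation obeys the same bound. As a function of $x$, $g$ has at most $(m+1)^{L-1}$ affine pieces, and the variation of an affine piece is at most twice its supremum. Hence, for $\|w\|,\|w'\|\le\rho$,

$$\mathrm{TV}\big(\theta_j^\top g(\cdot;w)-\theta_j^\top g(\cdot;w')\big)\le B_\rho\|\theta_j\|\,\|w-w'\|,\tag{A.2}$$

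where $B_\rho=8L(m+1)^{L-1}(1+\rho)^{L-2}$. For homogeneous networks, scaling lets us replace $B_\rho$ by $B_1\rho^{L-2}$.

Let $\|\Theta_j\|\le\rho$ and $u=(u^w,u^\theta)\in\partial_j[b]$. Then $u^\theta=\langle b,g(X_j;w_j)\rangle$. Since $g(\cdot;0)=0$, (A.1) and (A.2) give $\|u^\theta\|\le B_\rho\|w_j\|D_j(b)$ and $\|u^w\|\le B_\rho\|\theta_j\|D_j(b)$. Consequently

$$\|u\|\le B_\rho\|\Theta_j\|D_j(b),\qquad|u\cdot d_j|\le2B_\rho\|\theta_j\|D_j(b).\tag{A.3}$$

For homogeneous networks we also have Euler's identity $u\cdot\Theta_j=L\langle b,h_j\rangle$. These facts hold at points of differentiability and pass to limits and convex hulls.

By (A.3) and Grönwall's inequality, a sub-network that reaches zero stays there under the flow. For ProxGD this is immediate.

**Chain rule.** Let $F$ be locally Lipschitz and semialgebraic, and let $\gamma$ be an absolutely continuous curve. For almost every $t$, $(F\circ\gamma)'=u\cdot\dot\gamma$ for every $u\in\partial F(\gamma(t))$ (Davis et al., 2020, Theorem 5.8). Apply this to each $h(X_{ij};\cdot)$ and use the sum rule for subdifferentials. For almost every $t$,

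$$\langle b,\dot h_j\rangle=u\cdot\dot\Theta_j\quad\text{for all }b\text{ and all }u\in\partial_j[b].\tag{A.4}$$

Similarly, $\frac d{dt}\|\Theta_j\|=d_j\cdot\dot\Theta_j$.

**Tail bounds.** Fix $b$ with $\|b\|_n=1$. Since $b$ is centered, $\sum_ib_i\mathbf 1\{X_{ij}>x\}$ has mean zero. By symmetrization (van der Vaart and Wellner, 1996, Section 2.3), convex increasing moments of its absolute supremum are bounded by those of twice the supremum with independent random signs inserted.

Given $X_j$, the latter supremum is a maximal partial sum. By the Lévy and Hoeffding inequalities, it exceeds $v\sqrt n$ with probability at most $4e^{-v^2/2}$. Thus $\mathbb E\exp(nD_j(b)^2/C_*)\le e$ for a universal $C_*$. For any set $I$ of mutually independent features, it follows that

$$\mathbb P\Big(n\sum_{j\in I}D_j(b)^2>C_*(|I|+v)\Big)\le e^{-v}.\tag{A.5}$$

For each of the $K$ classes, apply (A.5) with $v=3n$ on a $1/2$-net of the unit sphere with at most $5^n$ points. With probability at least $1-Ke^{-n}$, for all $b$ and all Lipschitz $\psi_j$,

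$$\sum_jD_j(b)^2\le12C_*(N+K)\|b\|_n^2,\qquad\Big\|\sum_j\psi_j(X_j)\Big\|_n^2\le12C_*(N+K)\sum_j\mathrm{TV}(\psi_j)^2.\tag{A.6}$$

The second bound follows from the first by (A.1) and duality. Neither requires the classes to be large.

### A.2 Proof of Theorem 4.2

In this subsection, $\lesssim$ and $O(\cdot)$ hide factors $(m/\delta)^C$ with $C$ depending only on $L$. The exponent in $A$ is chosen last. Note that $K\le N$.

Let $\bar\Theta_j(\Lambda)=\operatorname{Prox}_\Lambda(\omega_j)$ be the trajectory without data, and let $\bar w_j(\Lambda)$ be its hidden part. Write $g_1$ for the first coordinate of $g$.

**Lemma A.1.** *There are $\kappa,\Delta\in(0,1]$ with $1/\kappa,1/\Delta\lesssim1$ such that, with probability at least $1-2Ke^{-n}$, (A.6) holds and*

$$\sum_j\langle b,g_1(X_j;w_j)\rangle^2\ge\kappa N\|b\|_n^2\quad\text{for all }b\tag{A.7}$$

*whenever $\max_j\|w_j-\bar w_j(\Lambda)\|\le\Delta$ for some $\Lambda\in[0,Q+\Delta]$. This remains true with random output layers.*

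*Proof.* The square of a hidden entry of $\omega$ falls in a given interval of length $l$ with probability at most $m\sqrt l$. Also $\bar Q\lesssim1$. So there is $\Delta_0\in(0,1]$ with $1/\Delta_0\lesssim1$ and $\mathbb P(\|\omega\|>Q+2\Delta_0)\ge\delta/2$.

With probability at least $\delta/4$, we then have both $\|\omega\|>Q+2\Delta_0$ and $|(W_\ell)_{11}|\ge\delta/(4Lm)$ for all hidden layers. Condition on absolute values of the entries that satisfy these requirements. The signs remain independent and uniform. For fixed $\Lambda\le Q+\Delta_0$, we have $\bar\Theta(\Lambda)=c\,\omega$, where $c\ge\Delta_0/\bar Q$ does not depend on the signs.

Put $\gamma_\ell=\operatorname{Cov}(U,g_1^\ell(U;c\omega))$, so that $\gamma_0=1/12$. Condition on the layers before $\ell$, and let $\phi$ be the preactivation of the first unit of layer $\ell$. The sign of $(W_\ell)_{11}$ ensures that

$$|\operatorname{Cov}(U,\phi(U))|\ge c\,|(W_\ell)_{11}\gamma_{\ell-1}|$$

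with probability at least $1/2$. Negating all parameters of the unit preserves this event, and $\phi=\phi_+-(-\phi)_+$. Hence $|\gamma_\ell|\ge c|(W_\ell)_{11}\gamma_{\ell-1}|/2$ with probability at least $1/4$.

Iterate over the layers and use $\operatorname{Var}_Ug_1\ge12\gamma_{L-1}^2$. For some $\kappa$ with $1/\kappa\lesssim1$, we obtain

$$\mathbb E_\omega\operatorname{Var}_Ug_1(U;\bar w(\Lambda))\ge8\kappa\qquad\text{for all }\Lambda\le Q+\Delta_0.$$

Now fix such a $\Lambda$ and a vector $b$ with $\|b\|_n=1$. The variables $Z_j=n\langle b,g_1(X_j;\bar w_j(\Lambda))\rangle^2$ have mean at least $8\kappa$. They satisfy $Z_j\lesssim nD_j(b)^2$, so $\mathbb EZ_j^2\lesssim1$. A Chernoff bound using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives, for each class $I$,

$$\mathbb P\Big(\sum_{j\in I}Z_j<4\kappa|I|\Big)\le\exp\Big(-\frac{8\kappa^2|I|}{\max_j\mathbb EZ_j^2}\Big).$$

On (A.6), the square root of the left side of (A.7) is $O(\sqrt N)$-Lipschitz in the unit vector $b$. It has the same property in $(w_j)_j$ for the maximum distance, on the ball of radius $\bar Q+1$. Moreover, $\bar w_j$ is 1-Lipschitz in $\Lambda$.

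Choose $\Delta\le\Delta_0$, with $1/\Delta\lesssim1$, so small that moving each of $b$, $\Lambda$ and $(w_j)_j$ by $\Delta$ changes this square root by at most $\sqrt{\kappa N}$ in total. Take $\Delta$-nets for $b$ and $\Lambda$. Their product has logarithmic cardinality $O(n)$. Since $|I|\ge An$, a union bound shows that the square root is at least $2\sqrt{\kappa N}$ on the net, except with probability $Ke^{-n}$. This proves (A.7). ∎

We work on the event of the lemma. The rest of the proof is deterministic.

**ProxGD.** Put $u_j=-\nabla_j\mathcal L$, $\Theta_j'(k)=\Theta_j(k)+\eta_ku_j(k)$ and $Y(t)=\sum_{k<t}\eta_kR(k)$. We claim that

$$Y(t)\le1/A\ \text{ and }\ \Lambda(t)\le Q+\Delta\qquad\Longrightarrow\qquad R(t)+NY(t)\lesssim\|y\|_n.\tag{A.8}$$

Assume the two hypotheses. On the ball of radius $\bar Q+1$ we have $\|u_j\|\lesssim R$, and the proximal map never increases norms. By induction, all iterates up to time $t$ and all $\Theta_j'(k)$ with $k<t$ lie in this ball.

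The proximal maps are nonexpansive and satisfy $\operatorname{Prox}_a\circ\operatorname{Prox}_{a'}=\operatorname{Prox}_{a+a'}$. Hence, for $k\le t$,

$$\|\Theta_j(k)-\bar\Theta_j(\Lambda(k))\|\le\sum_{i<k}\eta_i\|u_j(i)\|\lesssim Y(k).\tag{A.9}$$

The left side is therefore at most $\Delta$. By (A.6) and (A.7), the symmetric operator

$$\mathcal Kb=\sum_j\langle b,g(X_j;w_j)\rangle^\top g(X_j;w_j)$$

on centered vectors has spectrum in $[\kappa N,O(N)]$ at each step $k<t$. In particular, $\eta_k\|\mathcal K\|\le1$.

The proximal step shrinks each output layer. Summing the gradient steps therefore gives $\max_j\|\theta_j(k)\|\lesssim Y(t)$ and $\|\theta'(k)\|\lesssim\sqrt N\,Y(t)$ for $k<t$. We also need a bound that uses linearity in the output layers:

$$\|\theta'\|^2=\|\theta\|^2+2\eta_k\langle r,y-r\rangle+\eta_k^2\langle r,\mathcal Kr\rangle\le\|\theta\|^2+2\eta_k\|y\|_nR.$$

Since $\theta(0)=0$, this yields

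$$\|\theta'(k)\|^2\le2\|y\|_nY(t)\qquad(k<t).\tag{A.10}$$

Split the change of $h_j$ in step $k$ into three parts.

- Updating the output layers changes $r$ by $-\eta_k\mathcal Kr$.
- Updating the hidden layers next moves $w_j$ by $O(\eta_k\|\theta_j\|R)$. By (A.2), this changes sub-network $j$ by a function of variation $O(\eta_k\|\theta_j'\|Y(t)R)$.
- The proximal step multiplies $\Theta_j'$ by some $c\in[0,1]$ with $(1-c)\|\Theta_j'\|\le\eta_k\lambda_k$. The resulting change is $c\,\theta_j'^\top(g(\cdot;cw_j')-g(\cdot;w_j'))-(1-c)\theta_j'^\top g(\cdot;w_j')$, which has variation $O(\eta_k\lambda_k\|\theta_j'\|)$.

Summing over $j$ with (A.6), we get

$$\begin{aligned}R(k+1)&\le(1-\eta_k\kappa N)R(k)+O\big(\eta_k\sqrt N\,\|\theta'(k)\|\,(Y(t)R(k)+\lambda_k)\big)\\&\le(1-\eta_k\kappa N/2)R(k)+O\big(\eta_k\lambda_k\sqrt{N\|y\|_nY(t)}\big).\end{aligned}$$

In the second line, the term containing $R(k)$ is absorbed using $\|\theta'\|\lesssim\sqrt NY(t)$ and $Y(t)\le1/A$. The term containing $\lambda_k$ is bounded by (A.10). Summing over $k<t$ and using $\Lambda(t)\lesssim1$ gives

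$$R(t)+\tfrac12\kappa NY(t)\le\|y\|_n+O\big(\sqrt{N\|y\|_nY(t)}\big).\tag{A.11}$$

The arithmetic–geometric mean inequality now proves (A.8).

As $\eta_t\le1/N$, the conclusion of (A.8) gives $Y(t+1)\lesssim\|y\|_n/N=\nu/A$, and so $Y(t+1)\le1/A$. Starting from $Y(0)=0$, the induction continues up to and including the first index $t^*$ with $\Lambda(t^*)>Q+\Delta$, which may be infinite. Therefore

$$\sum_{k<t}\eta_k\|u_j(k)\|\le\nu\qquad\text{for all finite }t\le t^*.$$

Together with (A.9), this proves the first half of (4).

If $j$ is still selected at time $t\le t^*$, each earlier proximal step reduced its norm by exactly $\eta_k\lambda_k$. Hence $0<\|\Theta_j(t)\|\le\|\omega_j\|-\Lambda(t)+\nu$. This proves the second half of (4) for $t\le t^*$. Since $\nu\le\Delta$, every feature with $\|\omega_j\|\le Q$ has been removed by time $t^*$, and removal is permanent.

**Gradient flow.** Put $Y(t)=\int_0^tR$, and consider times with $Y\le1/A$ and $\Lambda\le Q+\Delta$. The curve $\bar\Theta_j(\Lambda(t))$ solves (3) with $u_j=0$. Monotonicity of $\partial\|\cdot\|$ then gives (A.9) with integrals in place of sums, so (A.7) applies.

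Next, $\frac d{dt}\|\theta\|^2\le2\langle r,y-r\rangle$, which gives $\|\theta\|^2\le2\|y\|_nY$. By (A.3), (A.4), (A.6) and (A.7),

$$R\dot R=-\sum_j\|u_j\|^2+\lambda\sum_ju_j\cdot d_j\le-\kappa NR^2+O\big(\lambda\sqrt N\|\theta\|R\big).\tag{A.12}$$

Divide by $R$, noting that $\dot R=0$ almost everywhere on $\{R=0\}$, and integrate. This gives (A.11), and hence $Y\lesssim\nu/A$. By continuity, the bound persists while $\Lambda\le Q+\Delta$. Statement (4) follows as before. ∎

### A.3 Proofs of Proposition 4.3 and Corollary 4.4

*Proof of Proposition 4.3.* Constants $C'$ may depend on the architecture, the initialization law and $\delta$. Put $H(\cdot;\Theta_j)=h(\cdot;\Theta_j)/\|\Theta_j\|$, with $H(\cdot;0)=0$. This map is homogeneous of degree $L-1\ge1$. By (A.2), it is Lipschitz in total variation on bounded sets. Let

$$F(\Lambda)=\Big\|\sum_jH(X_j;\bar\Theta_j(\Lambda))\Big\|_n.$$

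The output layers are independent and symmetric. So $F(\Lambda)^2$ and $\|\sum_jh_j(0)\|_n^2$ have expectations at most $C'p$. By Markov's inequality, with probability at least $1-\delta$,

$$R(0)+L\int_0^{\bar Q}F(\Lambda)\,d\Lambda\le C'\sqrt p\qquad\text{for all }\|y\|_n\le\sqrt p.$$

Intersect this event with that of Lemma A.1. Follow the flow while $\Lambda\le Q+\Delta$ and all deviations $\|\Theta_j-\bar\Theta_j(\Lambda)\|$ are at most $\Delta$. By (A.3), the $j$-th deviation is at most $\int\|u_j\|\le C'\int D_j(r)$. The largest deviation is thus at most $C'Y$. By (A.6), their Euclidean norm is at most $C'\sqrt NY$.

Euler's identity and (A.6) now give

$$\sum_ju_j\cdot d_j=L\Big\langle r,\sum_jH(X_j;\Theta_j)\Big\rangle\le R\,\big(LF(\Lambda)+C'NY\big).$$

Insert this in the equality in (A.12), use (A.7), and integrate:

$$\kappa NY(t)\le C'\sqrt p+C'N\int_0^t\lambda Y.$$

Since $\Lambda\le Q+\Delta$, Grönwall's inequality gives $Y\le C'n/\sqrt p$. For large $C$, we get $\int\|u_j\|\le\nu<\Delta$. The argument therefore continues while $\Lambda\le Q+\Delta$, and (4) follows as in Theorem 4.2. ∎

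*Proof of Corollary 4.4.* The curve $\Theta(\alpha^{2-2L}t)/\alpha$ is a gradient flow with unit initialization scale, response $y/\alpha^L$ and penalty $\lambda\alpha^{1-2L}$. If $\alpha^L\ge A^2\|y\|_n/N$, Theorem 4.2 removes every feature with $\|\omega_j\|\le Q$.

Suppose instead that $N\alpha^L<A^2\|y\|_n$ and $\lambda\ge A^4\|y\|_n\alpha^{L-1}$. Consider times at which $R\le2\|y\|_n$ and all norms are at most $2\bar Q\alpha$. Then (A.3) gives $\|u_j\|\le\lambda/2$, so every nonzero norm decreases at rate at least $\lambda/2$.

For $t\le2\bar Q\alpha/\lambda$, (A.6) and the bound $\|\theta\|^2\le2\|y\|_nY$ give

$$\Big\|\sum_jh_j\Big\|_n^2\lesssim N\alpha^{2L-2}\|\theta\|^2\lesssim\|y\|_n^2\,\frac{N\alpha^{2L-1}}\lambda\le\frac{\|y\|_n^2}{A^2}.$$

So $R$ cannot reach $2\|y\|_n$, and all features are removed. The last assertion follows by combining the two conditions. ∎

### A.4 Proof of Theorem 4.6

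**The probability $\pi_0$.** If $\operatorname{Cov}(f_j(U),(U-x)_+)$ vanished for all $x\in[0,1]$, differentiating twice would show that $f_j$ is constant. So each first-layer unit has nonzero covariance with $f_j$ with a positive probability that depends only on $f_j$.

Suppose some unit of a layer has nonzero covariance. Then each preactivation $\phi$ of the next layer has nonzero covariance almost surely. Since $\phi=\phi_+-(-\phi)_+$, each unit of that layer inherits the property with probability at least $1/2$, independently of the others. This proves both bounds on $\pi_0$.

**Notation.** Constants $C$ now depend only on $\delta$ and the objects fixed in Assumption 4.5. The constant $C_0$ is chosen last. Put

$$\mu=\frac\lambda{\alpha^{L-1}},\qquad\xi^2=\frac{\log(np)}n,\qquad\zeta^2=N+\xi^2,\qquad\chi=\alpha^L\zeta\sqrt{1+N}.$$

Condition (5) implies that $n$ is large and that

$$\lambda\le\mu\le1/C_0,\qquad\xi\le\mu^2/C_0^2,\qquad\alpha^L(1+N)\le2,\qquad\chi\le2\mu^2/C_0^2.$$

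**The good event.** Let $\mathcal B_j$ be the set of vectors

$$a(y-f_j)+\sum_{k\in S\setminus\{j\}}h(X_k;\Theta_k),$$

with arbitrary $a\in\mathbb R$ and arbitrary parameters. This set is independent of $X_j$. It is the same set $\mathcal B$ for all null $j$.

Each sub-network has a bounded number of affine pieces. By enumerating the positions of the breakpoints among the sample values, we cover $\mathcal B_j$ by $n^C$ subspaces of dimension at most $C$. Apply (A.5), with $v=C\log(np)$, to orthonormal bases of these subspaces. With probability at least $1-C/n$,

$$D_j(b)\le C\xi\|b\|_n\quad(b\in\mathcal B_j,\ j\le p),\qquad\sum_{j\notin S}D_j(b)^2\le C\zeta^2\|b\|_n^2\quad(b\in\mathcal B).\tag{A.13}$$

Now use the definition of $\pi_0$ and the law of large numbers. There is $\kappa_1>0$ such that, with probability at least $1-\pi_0-\delta$, we have (A.6) with $K=1$, (A.13), $\|y\|_n\le C$, and

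$$\|\omega_j\|\ge\kappa_1,\qquad\big\|\langle f_j,g(X_j;\omega_j/\|\omega_j\|)\rangle\big\|\ge3\kappa_1\qquad(j\in S).\tag{A.14}$$

We work on this event.

**Step 1: the null sub-networks are removed and have little effect.** Let $z=\sum_{j\notin S}h_j$, and let $\theta_{S^c}$ be the concatenation of the null output layers. Consider the maximal initial interval on which

$$R\le\|y\|_n+1,\qquad\|z\|_n\le\mu/C_0,\qquad\max_{j\notin S}\|\Theta_j\|\le2\bar Q\alpha.\tag{A.15}$$

Since $r+z\in\mathcal B$, every null $j$ has $D_j(r)\le C\xi+\|z\|_n\le C\mu/C_0$. By (A.3), $\|u_j\|\le\lambda/2$. So the null norms decrease at rate at least $\lambda/2$ until they vanish, which happens by time $T_0$.

By (A.1), (A.2) and (A.13),

$$\tfrac12\tfrac d{dt}\|\theta_{S^c}\|^2\le\langle r,z\rangle\le\langle r+z,z\rangle\le C\zeta\alpha^{L-1}\|\theta_{S^c}\|.$$

Integrating up to $T_0$ gives $\|\theta_{S^c}\|\le C\zeta\alpha/\mu$. Then (A.6) gives $\|z\|_n\le C\chi/\mu\le C\mu/C_0^2$.

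For any vector $b$ and null $j$, (A.3) and (A.4) give

$$|\langle b,\dot h_j\rangle|\le CD_j(b)\big(\alpha^{2L-2}D_j(r)+\lambda\alpha^{L-2}\|\theta_j\|\big).$$

Sum over null $j$, split $r=(r+z)-z$, and use (A.6) and (A.13):

$$\|\dot z\|_n\le C\sqrt{1+N}\,\alpha^{2L-2}\big(\zeta+\sqrt{1+N}\,\|z\|_n\big).$$

The vector $z$ vanishes after $T_0=2\bar Q\alpha^{2-L}/\mu$. Hence

$$V:=\int\|\dot z\|_n\,dt\le C\chi/\mu^2\le C/C_0^2.$$

Finally, put $G=\frac12R^2+\lambda\sum_{j\in S}\|\Theta_j\|$. By (A.4),

$$\dot G=-\sum_{j\in S}\|\dot\Theta_j\|^2-\langle r,\dot z\rangle.\tag{A.16}$$

Thus $R^2\le\|y\|_n^2+C/C_0$. All three inequalities in (A.15) have been strictly improved, so they hold for all time. This proves assertion 1.

Equation (A.16) also gives $\int_0^\infty\|\dot\Theta_j\|^2dt\le C$ for $j\in S$. Hence $\|\Theta_j(t)\|\le C\sqrt{1+t}$.

**Step 2: an energy for each true feature.** Fix $j\in S$, write $\rho=\|\Theta_j\|$, and put

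$$E_j=\tfrac12\|h_j\|_n^2-\langle f_j-z,h_j\rangle+\lambda\rho,\qquad b_j=r-(f_j-z-h_j)\in\mathcal B_j.$$

By (A.13), $D_j(b_j)\le C\xi(1+\|h_j\|_n)$. By (A.4),

$$\dot E_j=-\|\dot\Theta_j\|^2+\langle b_j,\dot h_j\rangle+\langle\dot z,h_j\rangle.$$

While $E_j\le1$, we have $\|h_j\|_n\le C$, and so $|\langle b_j,\dot h_j\rangle|\le C\xi\rho^{L-1}\|\dot\Theta_j\|$. Therefore

$$\dot E_j\le C\xi^2\rho^{2L-2}+C\|\dot z\|_n.\tag{A.17}$$

**Step 3: each true feature reaches negative energy.** While $\rho>0$, put

$$q=\rho^{-L}\langle f_j-z,h_j\rangle,\qquad\tau=\int_0^t\rho^{L-2}.$$

By the sum rule, $u_j=u+e$ with $u\in\partial_j[f_j-z]$ and $e\in\partial_j[b_j-h_j]$. Thus $\|e\|\le C\rho^{L-1}(\xi+\|h_j\|_n)$.

Let $u^\perp$ be the component of $u$ orthogonal to $d_j=\Theta_j/\rho$. Euler's identity gives $u\cdot d_j=Lq\rho^{L-1}$. With (A.4), it follows that

$$\dot q=\rho^{-L}\big(u^\perp\cdot(u^\perp+e)-\langle\dot z,h_j\rangle\big).$$

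In the time $\tau$, we obtain

$$\begin{aligned}\frac{dq}{d\tau}&\ge\frac{\|u^\perp\|^2}{2\rho^{2L-2}}-C(\xi+\|h_j\|_n)^2-C\Big\|\frac{dz}{d\tau}\Big\|_n,\\ \frac{d\log\rho}{d\tau}&\ge Lq-C(\xi+\|h_j\|_n)-\mu(\alpha/\rho)^{L-1}.\end{aligned}\tag{A.18}$$

Initially $\theta_j=0$, $q=0$ and $\kappa_1\alpha\le\rho\le\bar Q\alpha$. While $\rho$ is within a factor two of its initial value, both $\log\rho$ and $d_j$ have speed at most $C$ in the time $\tau$. So, for a small constant $\tau_0$ and all $\tau\le\tau_0$, the norm $\rho$ stays in this range and

$$\|d_j-d_j(0)\|\le C\tau_0,\qquad\|h_j\|_n\le C\tau_0\rho^L,\qquad|q|\le C\tau_0.$$

Apply (A.14) to the output block of $u$. On this interval,

$$\rho^{1-L}\|u^\perp\|\ge3\kappa_1-C\tau_0-C\|z\|_n\ge2\kappa_1.$$

Take $\tau_0$ small and then $C_0$ large. By (A.18), at $\tau=\tau_0$ we have $q\ge2q_0$, where $q_0=\kappa_1^2\tau_0/2$. At this time we also have $\|h_j\|_n^2\le q_0\rho^L$.

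Choose a constant $\rho_0>0$ that is small relative to $q_0$. If $\rho\ge\rho_0$ at $\tau=\tau_0$, call this time $t_j$.

Otherwise, continue while $q\ge q_0$ and $\rho\le\rho_0$. Here $\|h_j\|_n\le C\rho^L$, so (A.18) gives $d\log\rho/d\tau\ge q_0$. This phase lasts at most $\log(C/\alpha)/q_0$ in the time $\tau$. During it, $q$ decreases by at most

$$\frac C{q_0}\big(\xi^2\log(C/\alpha)+\rho_0^{2L}\big)+CV<q_0,$$

where we used (5). Hence $\rho$ reaches $\rho_0$ at a finite time, which we call $t_j$.

In both cases, $0<\rho\le C$ on $[0,t_j]$. At time $t_j$ we have $\rho\ge\rho_0$, $q\ge q_0$ and $\|h_j\|_n^2\le q_0\rho^L$. Therefore

$$E_j(t_j)\le-\gamma,\qquad\gamma:=q_0\rho_0^L/4.$$

Moreover, $\int_0^{t_j}\rho^{2L-2}dt=\int\rho^Ld\tau\le C$. Since $E_j(0)\le C\lambda$, (A.17) gives $E_j\le C/C_0$ on $[0,t_j]$.

**Step 4: persistence.** For $t_j\le t\le T_1$, (A.17) and the bound $\rho\le C\sqrt{1+t}$ give

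$$E_j(t)\le-\gamma+C\xi^2(1+T_1)^L+CV<0.$$

A removed feature has $E_j=0$, so assertion 2 follows.

Let $t_*=\min_{j\in S}t_j$. Expanding the square gives

$$G=\tfrac12\|y-z\|_n^2+\sum_{j\in S}E_j-\sum_{j\in S}\langle y-f_j,h_j\rangle+\sum_{j<k\text{ in }S}\langle h_j,h_k\rangle.$$

At time $t_*$ all true sub-networks have bounded norm. By (A.13), the last two sums are at most $C\xi$ in absolute value. Step 3 then gives

$$G(t_*)\le\tfrac12\|y\|_n^2-\gamma+C/C_0.$$

By (A.16), $G$ subsequently increases by at most $CV$, so it stays below $\frac12\|y\|_n^2$. If all true features were removed, the whole network would eventually vanish and $G$ would equal $\frac12\|y\|_n^2$. This contradiction proves assertion 3. ∎

### A.5 Proofs in Section 5

*Proof of Corollary 5.1.* For (a), fix $\delta$. We have $p/n\to\infty$, and $\|y\|_n$ is bounded with probability tending to one. With probability at least $1-|S|\delta$, every true feature has $\|\omega_j\|\le Q$. Apply Corollary 4.4 and then let $\delta\to0$.

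After the true features are removed, the prediction at a new point depends only on its null coordinates. These are independent of the true regression function, so the error is at least the variance of that function.

For (b), apply Theorem 4.6 with $\lambda_n=\alpha^{L-1}/C_0(\delta_n)$, where $\delta_n\to0$ sufficiently slowly. The inequality $T_0\le T_1$ reads

$$(2\bar QC_0^2)^L\alpha^{-L(L-2)}\log(np)\le n.$$

It holds eventually under the additional growth condition, again for $\delta_n\to0$ slowly. The case $|S|=1$ follows from assertions 1 and 3 of the theorem. ∎

*Proof of Theorem 5.2.* (a) Apply (A.5) conditionally to $y-f_j$ and to the at most $p(n+1)$ vectors $\mathbf 1\{X_k>x\}$ with $k\ne j$. With probability tending to one, $D_j$ is at most $C\xi$ on all these vectors, for every $j$.

A minimizer $\hat\Theta$ satisfies $\sum_k\|\hat\Theta_k\|\le\|y\|_n^2/(2\lambda)$. Hence the vector $b=y-f_j-\sum_{k\ne j}h(X_k;\hat\Theta_k)$ has $D_j(b)\le C\xi\lambda^{-L}$. With the other sub-networks fixed, the objective minus its value at $\Theta_j=0$ equals

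$$\tfrac12\|h_j\|_n^2-\langle f_j,h_j\rangle-\langle b,h_j\rangle+\lambda\|\Theta_j\|.$$

For null $j$ and $0<\|\Theta_j\|\le C/\lambda$, this is at least $(\lambda-C\xi\lambda^{1-2L})\|\Theta_j\|$. That quantity is positive for large $n$, so $\hat\Theta_j=0$.

For $j\in S$, some sub-network has nonzero covariance with $f_j$, because $\pi_0<1$. Scaling its output layer gives a fixed $\Theta_j$ for which the first two terms converge in probability to a negative constant. For sufficiently small $\lambda$, the whole expression is then negative. Thus $\hat\Theta_j\ne0$.

(b) For a network supported in $S$, the vector $r-\epsilon$ lies in one of $n^C$ subspaces of bounded dimension that depend only on the design. By sub-Gaussian tails, the projections of $\epsilon$ onto these subspaces all have $\|\cdot\|_n$-norm at most $C\sqrt{\log n/n}$, with probability tending to one. So $R$ is bounded below by a positive constant, uniformly over such networks.

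Apply (A.7) with $\Lambda=0$ and $\delta=1/2$. The terms with $j\in S$ contribute at most $CR^2$, and $N\to\infty$. So, for a constant $c_1>0$, some null $j$ satisfies

$$|\langle r,g_1(X_j;\bar w_j(0))\rangle|\ge c_1/\sqrt n.$$

Set $\Theta_j=a^{1/L}(\bar w_j(0),\pm e_1)$, where $e_1$ is the first coordinate vector and the sign matches this covariance. The objective changes by at most

$$-c_1a/\sqrt n+Ca^2+C\lambda a^{1/L}.$$

For $a=c_1/(2C\sqrt n)$, this is negative whenever $\lambda\le c\,n^{-1+1/(2L)}$ with $c$ small. Thus no minimizer is supported in $S$.

(c) Fix $\delta$. By Corollary 4.4, with probability at least $1-|S|\delta-o(1)$, every pair $(\lambda,\alpha)$ that keeps a true feature forever satisfies

$$\lambda\le C(n/p)^{1-1/L}=o\big(n^{-1+1/(2L)}\big).$$

Part (b) applies to all such penalties. Letting $\delta\to0$ completes the proof. ∎
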